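# Approximating Generalized Linear Multiplicative Programs with Positive Exponents: Parameterized Hardness and the Exponent of the Input Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known approximation schemes minimize a product of powers of $p$ positive affine functions over a polytope by searching a grid. Even at fixed accuracy, their bounds are of order $L^{p-1}$ or higher, where $L$ is the input length. This paper determines how much of that search is necessary. For exponents in $(0,1]$, a scheme with running time $F(p)\,\mathrm{poly}(L,1/\varepsilon)$ exists if and only if FPT = W[P]. The hardness persists for the ratio $2^{L^{1-\theta}}$, for every fixed $\theta\in(0,1]$. For every fixed positive sum of products with positive rational exponents, we then read an integer $\kappa$ from the Newton polytope. At fixed accuracy, $O(L^\kappa\log L)$ linear programs suffice. Under the Strong Exponential Time Hypothesis, the best exponent of $L$ in the running time lies between $\kappa$ and $\kappa+c$, where $c$ is an absolute constant. A single product has $\kappa=p-1$.

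## 1. Introduction

The subject of this paper is the generalized linear multiplicative program

$$
(\mathrm{GLMP}):\quad \min\ g(f(x))\quad\text{s.t. } x\in X=\{x\in\mathbb R^n\mid Ax\le b,\ x\ge0\},\tag{1}
$$

where

$$
f=(f_1,\dots,f_p),\qquad f_i(x)=c_i^Tx+d_i,\qquad g(y)=\sum_{a\in E}\gamma_a\prod_{i=1}^p y_i^{a_i}.
$$

The set $X$ is nonempty and bounded, and every $f_i$ is positive on it. The data $A,b,c_i,d_i$ are integers, given by listing their nonzero entries in binary, and $L$ is the input length. The set $E\subset\mathbb Q^p_{\ge0}$ is finite, the $\gamma_a$ are positive rationals, and every variable occurs in $g$. The main case is a single product $g(y)=\prod_i y_i^{\alpha_i}$. An algorithm has *ratio* $r$ if it returns $x\in X$ with $g(f(x))\le r\cdot\mathrm{OPT}$.

The problem is NP-hard already for a product of two factors [1]. Fully polynomial approximation schemes were found first for two factors [2–4] and then for any fixed $p$ [5–9]. The latter use a geometric grid, as in the construction of approximate Pareto sets [10], and their bounds on the number of subproblems are of order $L^{p-1}$ or higher. For example, the bound of Zhang, Gao, Liu, and Huang [9], which is the starting point of this paper, contains the $p$th power of the bit length of a vertex. They delete grid points by dominance, but note that this leaves their worst-case bound unchanged. This raises the question whether any method can remove $p$ from the exponent of $L$.

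Earlier hardness results do not answer it. The inapproximability results in [7, 11] concern unbounded rank, and are compatible with a running time such as $2^p\,\mathrm{poly}(L)$. The closest parameterized result, due to Knauer, König, and Werner [12], points the other way. They show that maximizing the Euclidean norm over a polytope is W[1]-hard in the dimension, but becomes fixed-parameter tractable at any fixed accuracy.

We answer the question for every objective of the form (1). Call a face of the Newton polytope $\operatorname{conv}E$ *full* if it contains a strictly positive vector. The polytope itself is a full face. The *rank* of a face is the dimension of its linear span. Define

$$
\kappa=\kappa(g)=p-\min\{\operatorname{rank}\mathcal F\mid \mathcal F\text{ is a full face of }\operatorname{conv}E\}.\tag{2}
$$

The results are as follows.

1. For fixed $g$, the ratio $1+\varepsilon$ is achieved with $O\big(L^\kappa(\log L+\varepsilon^{-p/2}\log^p(2/\varepsilon))\big)$ linear programs (Theorem 1). For deterministic algorithms in an oracle model, the exponent $\kappa$ is optimal (Theorem 2).
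2. Under the Strong Exponential Time Hypothesis (SETH) [13], no deterministic algorithm achieves a constant ratio in time $O(L^e)$ with $1\le e<\kappa$. For the ratio $2^{L^{1-\theta}}$, both bounds hold with $\theta\kappa$ in place of $\kappa$. Conversely, a faster algorithm for circuit satisfiability would improve on the grid when $\kappa$ is large (Theorem 4).
3. For a single product with exponents in $(0,1]$ and with $p$ in the input, approximation in time $F(p)\,\mathrm{poly}(L)$ is possible if and only if FPT = W[P]. This holds for the ratio $2^{L^{1-\theta}}$, and even if the algorithm may choose its own exponents in a fixed interval $[1/K,1]$ (Theorem 6).

The lower and upper exponents of the running time differ by an absolute constant, the cost of one linear program. In particular, the running-time lower bound is informative only when $\theta\kappa>1$. We make no claim that the dependence on $\varepsilon$ is optimal.

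Several ingredients come from earlier work. Turning minima and maxima into linear inequalities with large coefficients is a device from games and tropical geometry [14, 15]. Our folding step is a logarithmic version of the reflections in [16, 17]. Expressing negation monotonically on a slice is Berkowitz's idea [18]. Encoding a choice in two opposed coordinates is familiar from geometric hardness proofs such as [19], and Marx [20] proved W[P]-hardness of approximation for weighted monotone circuit satisfiability. The mesh $\sqrt\varepsilon$ follows Vavasis [21].

Section 2 passes to logarithmic coordinates and gives the linearization technique. Section 3 presents the algorithm and counts its linear programs. Section 4 analyzes the complexity of the problem itself. Section 5 computes $\kappa$ in examples, and Section 6 concludes.

## 2. Logarithmic Problem and Its Linearization Technique

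Logarithms are to base 2. Logarithms, powers, and inequalities of vectors are taken coordinatewise. Until Section 4.2, $g$ is fixed and constants may depend on it.

### 2.1. The Logarithmic Problem and Its Properties

Put $\tau(z)=\max_{a\in E}a^Tz$ and $\rho=\lceil\max_{a\in E}\|a\|_1\rceil$. Comparing $g$ with its largest term gives an integer $c_0$ such that

$$
|\log g(2^z)-\tau(z)|\le c_0\qquad\text{for all }z\in\mathbb R^p.\tag{3}
$$

Let $H\ge2$ be an integer with $2^{-H}\le f_i\le2^H$ on $X$ for all $i$.

**Lemma 1.** *One may take $H=L$.*

*Proof.* It suffices to consider a vertex $x$, which solves a nonsingular subsystem $Bx=b'$ of the constraints. Then

$$
f_i(x)=\det\begin{pmatrix}B&-b'\\c_i^T&d_i\end{pmatrix}\Big/\det B .
$$

Both determinants are nonzero integers. Each is bounded in absolute value by the product of the $\ell_1$-norms of its rows. This product is at most the product of $1+|e|$ over all input entries $e$, which is at most $2^L$. ∎

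The next lemma shows that only a neighborhood of a few affine subspaces has to be searched.

**Lemma 2.** *There is a constant $C$ with the following property. Let $z\in[-H,H]^p$, $D\ge0$, $\lambda\le\rho H$, and $\tau(z)\le\lambda+D$. Then there are a point $z'\ge z$ and a full face $\mathcal F$ such that*

$$
a^Tz'\le\max\{a^Tz,\ \lambda-D\}\qquad(a\in E),\tag{4}
$$

$$
\|z'\|_\infty\le CH,\qquad |a^Tz'-\lambda|\le CD\qquad(a\in E\cap\mathcal F).\tag{5}
$$

*Proof.* Start from $z'=z$ and process $i=1,\dots,p$. If $a^Tz'<\lambda-D$ for all $a\in E$ with $a_i>0$, increase $z'_i$ until the first of these values reaches $\lambda-D$. This preserves (4). Consequently $a^Tz'\le\rho H$ for all $a$. Since all coordinates are at least $-H$, we get $a_iz'_i\le2\rho H$, which bounds $\|z'\|_\infty$.

At the end, every variable occurs in some member of $E'=\{a\in E\mid a^Tz'\ge\lambda-D\}$. The average $\bar a$ of $E'$ is therefore strictly positive. It lies in the relative interior of a face $\mathcal F$, and this face is full. Hence $\bar a=\sum_{a\in E\cap\mathcal F}\mu_aa$ with positive weights that sum to 1. Fix such weights once for each of the finitely many possible sets $E'$. Then

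$$
\sum_{a\in E\cap\mathcal F}\mu_a(\lambda+D-a^Tz')=\lambda+D-\bar a^Tz'\le2D .
$$

All summands are nonnegative by (4). Thus $0\le\lambda+D-a^Tz'\le2D/\mu_a$, which proves (5). ∎

**Lemma 3.** *Let $0<h\le H$. The points that satisfy (5) for some full face are covered by a list $\mathcal L(\lambda,D,h)$ of cubes of the grid $h\mathbb Z^p$. Its length is $O((H/h)^\kappa)$ if $D=0$, and $O(H^\kappa(D/h)^p)$ if $h\le1\le D$. A cube can be computed from its index with $O(1)$ arithmetic operations.*

*Proof.* For each full face, of rank $r\ge p-\kappa$, fix $r$ independent exponent vectors in it and $r$ coordinates on which they form a nonsingular matrix. Each of the other $p-r$ coordinates lies in one of $O(H/h)$ grid intervals. Once these intervals are chosen, (5) confines each of the remaining $r$ coordinates to an explicit interval of length $O(D+h)$. The face thus contributes $O((H/h)^{p-r}(1+D/h)^r)$ cubes. ∎

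For the lower bounds we need a $\kappa$-dimensional flat piece of a level set of $\tau$.

**Lemma 4.** *Let $\kappa\ge1$. There are a strictly positive $\beta\in\mathbb Q^p$, a vector $w\in\mathbb Z^p$, and a matrix $M\in\mathbb Z^{p\times\kappa}$ of rank $\kappa$ such that $\beta^TM=0$ and*

$$
\tau(z)\ge\beta^Tz\ \text{ for all }z,\qquad \tau(Nw+Mt)=N\beta^Tw\ \text{ whenever }\|t\|_\infty\le N.\tag{6}
$$

*Proof.* Take a full face $\mathcal F$ of rank $p-\kappa$. Let $\beta$ be the average of $E\cap\mathcal F$, and let the columns of $M$ form a basis of $(\operatorname{span}\mathcal F)^\perp$. Choose an integer vector $w$ such that $a^Tw$ is maximized over $\operatorname{conv}E$ exactly on $\mathcal F$, with $w=0$ if $\mathcal F=\operatorname{conv}E$. Scale $w$ so that $\beta^Tw-a^Tw\ge\|M^Ta\|_1$ for all $a\in E\setminus\mathcal F$.

The inequality in (6) holds because $\beta\in\operatorname{conv}E$. The value $a^T(Nw+Mt)$ equals $N\beta^Tw$ for $a\in E\cap\mathcal F$ and is no larger for the other $a$. ∎

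### 2.2. Linearization Technique

A *min–max circuit* is an acyclic circuit whose inputs are real numbers $z_1,\dots,z_p$ and the constant 0. Each gate takes the minimum of two values, takes their maximum, or adds an integer constant to one value. The function $\Phi(z)$ that it computes is nondecreasing.

Suppose that $\Phi$ has $G$ gates. Let $U$ be an integer, and let $\mathcal B=[z^-,z^+]$ be a box with integer corners and $\Phi(z^+)\ge U$. Attach a nonnegative variable $x_i$ to the input $z_i$, the number 1 to the input 0, and a nonnegative variable $x_v$ to each gate $v$. Impose

$$
\begin{aligned}
&x_v\le x_u,\quad x_v\le x_{u'}&&\text{if }v=\min(u,u'),\\
&x_v\le x_u+x_{u'}&&\text{if }v=\max(u,u'),\\
&x_v\le2^\mu x_u&&\text{if }v=u+\mu,\\
&x_{\rm out}\ge2^U,\qquad 2^{z_i^-}\le x_i\le2^{z_i^+}&&(i=1,\dots,p).
\end{aligned}\tag{7}
$$

Clear denominators, call the solution set $X$, and put $f_i(x)=x_i$.

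**Lemma 5.** *The set $X$ is nonempty and bounded. If $z\in\mathcal B$ and $\Phi(z)\ge U$, then $2^z\in f(X)$. Conversely, if $2^z\in f(X)$, then $z\in\mathcal B$ and $\Phi(z)\ge U-G$.*

*Proof.* Let $v(z)$ be the value of gate $v$. If $z\in\mathcal B$ and $\Phi(z)\ge U$, then $x_v=2^{v(z)}$ solves (7). This applies in particular to $z^+$. Conversely, order the gates topologically. By induction, every solution with $f(x)=2^z$ satisfies $x_v\le2^{v(z)+j}$ at the $j$th gate. This gives boundedness and the last claim. ∎

Our circuits are built from one operation, the *fold* by $\mu$:

$$
(P,Q)\longmapsto\big(\max(P,Q)-\mu,\ \min(P,Q)+\mu\big).\tag{8}
$$

A fold is nondecreasing and preserves $P+Q$. Folds can both compute averages and extract digits.

**Lemma 6.** *(a) Let $q\in\mathbb Z^p_{\ge0}$ satisfy $\|q\|_1\le2^\ell$, and let $Z\ge2$. There is a min–max circuit $\Psi_q$ with $O(2^\ell\log(Z+\ell))$ gates and constants of absolute value $O(Z+\ell)$ such that*

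$$
0\le\Psi_q(\zeta)-2^{-\ell}q^T\zeta\le\ell\qquad\text{for }\zeta\in[-Z,Z]^p .
$$

*(b) Let $U,\nu$ be positive integers. For $i<\nu$, let $(P_{i+1},Q_{i+1})$ be the fold of $(P_i,Q_i)$ by $2^{\nu-i}U$. For every $\chi\in\{\pm1\}^\nu$ there is a number $\xi$ with $|\xi|\le2^\nu U$ and the following property. If $P_1\ge\xi$ and $Q_1\ge-\xi$, then $P_i\ge U$ whenever $\chi_i=1$, and $Q_i\ge U$ whenever $\chi_i=-1$.*

*Proof.* (a) If $|P-Q|\le4\mu$, the two values differ by at most $2\mu$ after a fold by $\mu$. Put $R=\lceil\log(Z+\ell)\rceil$, and start from values with $|P-Q|\le2^{R+1}$. After folds by $2^{R-1},\dots,2,1$, they differ by at most 2 and have the same sum. Their maximum therefore exceeds $(P+Q)/2$ by an amount in $[0,1]$.

Place this circuit at every inner node of a complete binary tree of depth $\ell$. Label $q_i$ leaves by $\zeta_i$ and the remaining leaves by 0. By induction, the value at height $j$ exceeds the average of its leaves by an amount in $[0,j]$. All values lie in $[-Z,Z+\ell]$, so the condition $|P-Q|\le2^{R+1}$ holds at every node.

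(b) Put $\xi_\nu=\chi_\nu U$ and $\xi_i=\chi_i(\xi_{i+1}+2^{\nu-i}U)$. Downward induction gives

$$
U\le\chi_i\xi_i\le(2^{\nu-i+1}-1)U .
$$

Hence the $i$th fold maps $(\xi_i,-\xi_i)$ to $(\xi_{i+1},-\xi_{i+1})$. Take $\xi=\xi_1$ and use monotonicity. ∎

By De Morgan's laws, and at the cost of a constant factor in size, we may assume that a Boolean circuit consists of binary AND and OR gates applied to literals. Its size counts inputs and gates.

**Lemma 7.** *Assign a real value to each literal of a Boolean circuit $\Gamma$. Evaluate AND as minimum and OR as maximum, and let $\Phi$ be the output.*

*(a) If an assignment satisfies $\Gamma$, then $\Phi$ is at least the least value of a literal that it makes true.*

*(b) If $\Gamma$ is unsatisfiable, then both literals of some variable have value at least $\Phi$.*

*Proof.* For any threshold $t$, the map $u\mapsto[u\ge t]$ turns minimum into AND and maximum into OR. Together with monotonicity this gives (a). For (b), declaring true exactly the literals of value at least $\Phi$ makes the output true. If no two of them were complementary, they would extend to a satisfying assignment. ∎

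## 3. Analysis of the Algorithm

### 3.1. Approximation Algorithm

**Algorithm 1.**

**Step 0 (initialization).** Choose an integer $h\in[1,H]$ and any $\hat x\in X$. Set $\lambda_-=-\rho H-1$ and $\lambda_+=\rho H$.

**Step 1 (coarse search).** While $\lambda_+-\lambda_->1$, do the following. Let $\lambda=\lfloor(\lambda_-+\lambda_+)/2\rfloor$. For each cube in $\mathcal L(\lambda,0,h)$ whose upper corner $u$ satisfies $\tau(u)\le\lambda+\rho h$, test whether some $x\in X$ has $f(x)\le2^u$. If a test succeeds, set $\hat x=x$ and $\lambda_+=\lambda$. If all fail, set $\lambda_-=\lambda$.

**Step 2 (refinement, used with $h=1$).** Let $D=\lceil\log(1/\varepsilon)\rceil+c_1$ for a sufficiently large integer constant $c_1$. Let $\eta$ be the power of 2 in $(\sqrt\varepsilon/2,\sqrt\varepsilon]$. For each cube in $\mathcal L(\lambda_+,D,\eta)$, with lower corner $u$, choose rationals $v_i\in[2^{u_i-\eta},2^{u_i}]$ and solve

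$$
\begin{aligned}
\min\quad &g_v(y)=\sum_{a\in E}\gamma_a\,\pi_a\Big(1+\sum_{i=1}^pa_i\big(y_i/v_i-1\big)\Big)\\
\text{s.t.}\quad &x\in X,\quad f(x)\le y,\quad v\le y\le(1+3\eta)v .
\end{aligned}\tag{9}
$$

Here $\pi_a$ is a rational approximation of $\prod_iv_i^{a_i}$ with relative error at most $\eta^2$. Return the point $x$ from a program of least value.

For a single product, the objective of (9) is equivalent to the one used in [9].

**Theorem 1.** *Steps 0 and 1 achieve the ratio $2^{\rho h+2c_0+1}$ with $O((H/h)^\kappa\log H)$ linear programs. For $\varepsilon\in(0,1]$, the complete algorithm, run with $h=1$ and with $\varepsilon$ divided by a constant, achieves the ratio $1+\varepsilon$ with*

$$
O\Big(H^\kappa\big(\log H+\varepsilon^{-p/2}\log^p(2/\varepsilon)\big)\Big)
$$

*linear programs. For $H\le L$, each has size $O(L+\log(1/\varepsilon))$.*

*Proof.* Let $\tau^*=\min_{x\in X}\tau(\log f(x))$. If $\lambda\ge\tau^*$, apply Lemma 2 with $D=0$ to a minimizer. The resulting point $z'$ has $\tau(z')\le\lambda$ and lies in a listed cube. The upper corner of that cube is tested, and the test succeeds. Step 1 therefore maintains

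$$
\lambda_-<\tau^*,\qquad\tau(\log f(\hat x))\le\lambda_++\rho h .
$$

At termination $\lambda_+<\tau^*+1$, and (3) gives the first ratio.

For $h=1$ it follows that $\lambda_+=\log\mathrm{OPT}+O(1)$. Let $x^*$ be optimal and $z=\log f(x^*)$. If $c_1$ is large enough, Lemma 2 applies to $z$, $\lambda_+$, and $D$, and (4) gives

$$
g(2^{z'})\le\mathrm{OPT}+2^{\lambda_+-D}\sum_a\gamma_a\le(1+\varepsilon)\mathrm{OPT}.
$$

Since $2^{2\eta}\le1+3\eta$, the pair $(x^*,2^{z'})$ is feasible for one of the programs (9). Taylor's formula, applied to each term, gives $|g_v(y)-g(y)|=O(\eta^2)\,g(y)$ on every box in (9). For small $\varepsilon$, the selected solution $(x,y)$ thus satisfies

$$
g(f(x))\le g(y)\le(1+O(\varepsilon))\,\mathrm{OPT}.
$$

The counts follow from Lemma 3. The new coefficients need $O(H+\log(1/\varepsilon))$ bits. ∎

### 3.2. Optimality of the Number of Linear Programs

Every subproblem of Algorithm 1 minimizes a polyhedral convex function $\psi:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ over the outcome polytope $Y=f(X)$. Call this a *query*. Its answer is an arbitrary minimizer, or the report that the minimum is $+\infty$.

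**Theorem 2.** *Let $1\le\Delta\le H$ be integers. Suppose that a deterministic algorithm accesses a polytope $Y\subseteq[2^{-H},2^H]^p$ only through queries and returns $y\in Y$ with $g(y)\le2^\Delta\min_Yg$. Then it makes $\Omega((H/\Delta)^\kappa)$ queries in the worst case.*

*Proof.* One query is always needed, so assume that $\kappa\ge1$ and that $H/\Delta$ is large. Let $U$ be a large constant integer multiple of $\Delta$. Choose a multiple $N=\Theta(H)$ of $U$ such that the points

$$
y^t=2^{Nw+Mt},\qquad t\in\{0,U,2U,\dots,N\}^\kappa,
$$

lie in $[2^{-H},2^H]^p$. Let $Y_\ast$ be the convex hull of the midpoints $(y^t+y^{t'})/2$ with $t\ne t'$, and let $Y_t=\operatorname{conv}(Y_\ast\cup\{y^t\})$.

For $t\ne t'$, the nonzero vector $M(t'-t)\in U\mathbb Z^p$ is orthogonal to $\beta$, so one of its entries is at least $U$. Every midpoint $y$ therefore satisfies

$$
\beta^T\log y\ge N\beta^Tw+U\min_i\beta_i-\rho .
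$$

By concavity this holds on all of $Y_\ast$. By (3), (6), and the choice of $U$, we get $\min_{Y_\ast}g>2^\Delta g(y^t)$ for every $t$.

A convex set disjoint from $Y_\ast$ meets at most one $Y_t$. Indeed, suppose it contains a point of $Y_t$ and a point of $Y_{t'}$. These put positive weight on $y^t$ and $y^{t'}$, respectively. A suitable convex combination of them makes the two weights equal, and so lies in $Y_\ast$.

Answer all queries according to $Y_\ast$. Applying the last observation to $\{y\mid\psi(y)<\min_{Y_\ast}\psi\}$ shows that each answer is valid for all but at most one $Y_t$. The output must lie in $Y_\ast$, so it is wrong for every $Y_t$ that remains consistent. Hence at least $(N/U+1)^\kappa$ queries are needed. ∎

## 4. Analysis of the Computational Complexity of the Problem

Theorem 2 does not restrict algorithms that inspect the inequalities, and its polytopes have long descriptions. We now obtain the same exponent from short explicit systems.

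### 4.1. A Fixed Objective

**Theorem 3.** *Let $\kappa\ge1$. Given a Boolean circuit $\Gamma$ of size $S$ with $\kappa\nu$ inputs, and an integer $\Delta\ge1$, one can construct an instance of (1) with $f_i(x)=x_i$, and a rational $\lambda$, such that*

$$
\Gamma\text{ satisfiable}\ \Rightarrow\ \log\mathrm{OPT}\le\lambda,\qquad
\Gamma\text{ unsatisfiable}\ \Rightarrow\ \log\mathrm{OPT}>\lambda+\Delta .
$$

*The instance has $O(S+\log\Delta)$ variables and inequalities, and*

$$
L=O\big(2^\nu(S+\Delta)(S+\log\Delta)\big).\tag{10}
$$

*The construction takes time $2^\nu\Delta\cdot\mathrm{poly}(S,\log\Delta)$.*

*Proof.* Take $\beta,w,M$ from Lemma 4. Since $M$ has rank $\kappa$, there are an integer $J\ge1$ and integer vectors $u_1,\dots,u_\kappa$ with $u_j^TMt=Jt_j$ for all $t$. Since $\beta$ is strictly positive, there is an integer $K\ge1$ such that the vectors

$$
q_j^\pm=K\beta\pm u_j
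$$

are nonnegative and integral. They satisfy

$$
(q_j^\pm)^TMt=\pm Jt_j,\qquad q_j^++q_j^-=2K\beta.\tag{11}
$$

Fix $\ell$ such that $2^\ell$ is at least $K$ and at least every $\|q_j^\pm\|_1$. These choices depend only on $g$.

*Construction.* Let $U$ be a positive integer, to be fixed below. Put $N=2^{\ell+\nu}U$, let $Z$ be $N$ times the largest $\ell_1$-norm of a row of $M$, and put $\mathcal B=Nw+[-Z,Z]^p$. Divide the Boolean variables into $\kappa$ blocks of $\nu$.

The circuit $\Phi$ first computes $\zeta=z-Nw$. For each block $j$ it then computes

$$
(P_{j1},Q_{j1})=\big(\Psi_{q_j^+}(\zeta),\ \Psi_{q_j^-}(\zeta)\big)
$$

and the pairs $(P_{ji},Q_{ji})$, $i\le\nu$, of Lemma 6(b). It assigns $P_{ji}$ to the $i$th variable of block $j$ and $Q_{ji}$ to its negation. Finally it evaluates $\Gamma$ as in Lemma 7.

This circuit has $G=O(S+\log U)$ gates. We can therefore take $U$ to be a constant multiple of $S+\Delta$ with

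$$
U-G-\ell>\Delta+2c_0.\tag{12}
$$

Each $q_j^\pm$ is nonzero by (11). At the upper corner of $\mathcal B$ we thus have $P_{j1},Q_{j1}\ge2^{-\ell}Z\ge2^\nu U$. Lemma 6(b), applied to all sign vectors, shows that all literals have value at least $U$ there, so $\Phi\ge U$. Hence (7) defines a valid instance. Put $\lambda=N\beta^Tw+c_0$.

The system has $O(G)$ nonzero entries. Each is, up to sign, a power of 2 with exponent $O(N)$. This gives (10) and the time bound.

*Satisfiable case.* Fix a satisfying assignment. Let $\xi_j$ be the number that Lemma 6(b) associates with its $j$th block. Put $t_j=2^\ell\xi_j/J$ and $z=Nw+Mt$. Then $\|t\|_\infty\le N$ and $z\in\mathcal B$.

By (11) and Lemma 6(a), $P_{j1}\ge\xi_j$ and $Q_{j1}\ge-\xi_j$. Every true literal therefore has value at least $U$, and $\Phi(z)\ge U$. Lemma 5 gives $2^z\in f(X)$. By (3) and (6), $\log g(2^z)\le\lambda$.

*Unsatisfiable case.* Let $2^z\in f(X)$. By Lemmas 5 and 7(b), there are $j,i$ with $P_{ji},Q_{ji}\ge U-G$. Folds preserve sums, so Lemma 6(a) and (11) give

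$$
2(U-G)\le P_{j1}+Q_{j1}\le2^{1-\ell}K\beta^T\zeta+2\ell .
$$

Since $K\le2^\ell$, inequality (12) implies $\beta^T\zeta>\Delta+2c_0$. By (3) and (6),

$$
\log g(2^z)\ge N\beta^Tw+\beta^T\zeta-c_0>\lambda+\Delta .\qquad∎
$$

Let $s$ be the infimum of the numbers $\sigma$ such that satisfiability of circuits with $n_0$ inputs and size $S$ can be decided deterministically in time $2^{\sigma n_0}S^{O(1)}$. Exhaustive search gives $s\le1$. SETH asserts that for no $\sigma<1$ can $k$-SAT be solved in time $O(2^{\sigma n_0})$ for every $k$. It implies $s=1$.

For rational $\theta\in(0,1]$, let $e_\theta(g)$ be the infimum of the numbers $e\ge1$ such that a deterministic algorithm achieves the ratio $2^{L^{1-\theta}}$ in time $O(L^e)$. The case $\theta=1$ is the ratio 2.

**Theorem 4.** *For $\sigma=1$, and for every $\sigma>s$, there is a constant $c(\sigma)$ such that for all $g$ and $\theta$,*

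$$
s\,\theta\kappa(g)\ \le\ e_\theta(g)\ \le\ \sigma\,\theta\kappa(g)+c(\sigma).
$$

*In particular, SETH implies $\theta\kappa(g)\le e_\theta(g)\le\theta\kappa(g)+c(1)$.*

*Proof.* For the lower bound, assume $\kappa\ge1$ and take an algorithm with running time $O(L^e)$, $e\ge1$. Pad a given circuit to $\kappa\nu$ inputs, adding fewer than $\kappa$, and assume $S\ge2$. Apply Theorem 3 with

$$
\Delta=2^{\lceil\nu(1-\theta)/\theta\rceil}S^{r},
$$

where $r$ is a large integer constant. By (10), $L\le Cr\,2^\nu S\Delta$ with $C\ge1$ independent of $r$. Since $2^{\nu(1-\theta)}\le\Delta^\theta S^{-r\theta}$, we get

$$
L^{1-\theta}\le Cr\,S^{1-r\theta}\Delta\le\Delta/2 .
$$

The returned point has $\log g(f(x))\le\lambda+\Delta/2$ if the circuit is satisfiable, and $\log g(f(x))>\lambda+\Delta$ otherwise. The bit lengths of the numerators and denominators of $x_1,\dots,x_p$ determine this logarithm up to an additive constant. For large $r$ they distinguish the two cases. Since $L\le2^{\nu/\theta}S^{O(1)}$, the total time is $2^{e\nu/\theta}S^{O(1)}$. Hence $s\le e/(\theta\kappa)$.

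For the upper bound, put $H=L$. If $\theta<1$ and $L$ is large, use Steps 0 and 1 with $h=\lfloor L^{1-\theta}/(2\rho)\rfloor$. Otherwise use the complete algorithm with ratio 2. Each list has $O(L^{\theta\kappa})$ cubes, so an index has $\theta\kappa\log L+O(1)$ bits.

From an index, the corresponding linear program can be formed and solved in time $O(L^c)$ with an absolute constant $c$. This computation can be written as a Boolean circuit whose size is polynomial of absolute degree. Bisection on the value and fixing the index bit by bit find a feasible program, or one of least value, with polynomially many satisfiability tests. Each test takes time $O(L^{\sigma\theta\kappa+c'})$, where $c'$ depends only on $\sigma$. ∎

*Remark 1.* The proof for $\theta=1$ works for every constant ratio greater than 1. Thus a constant ratio for a product of $p$ factors in time $O(L^e)$, with $1\le e<p-1$, implies $s<1$. This would refute SETH. By a theorem of Williams [22], $s<1$ also implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

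*Remark 2.* Large coefficients are not needed. Each multiplication by $2^\mu$ in (7) can be replaced by a chain of $|\mu|$ inequalities with coefficient 2. This increases the bound (10) by a logarithmic factor. Hence Theorem 4 remains true when all data lie in $\{0,\pm1,\pm2\}$.

### 4.2. The Number of Factors as a Parameter

From now on $g(y)=\prod_iy_i^{\alpha_i}$, and $p$ and the rational exponents $\alpha_i\in(0,1]$ are part of the input. We use the following known fact [23, 24]: deciding satisfiability of a circuit of size $S$ with at most $k\lceil\log S\rceil$ inputs is W[P]-complete with parameter $k$. In particular, it can be done in time $F(k)S^{O(1)}$, with $F$ computable, if and only if FPT = W[P].

The polytope of Theorem 3 was fitted to the exponents. The next one is hard for a whole box of exponents at once.

**Theorem 5.** *Let $\Gamma$ have size $S$ and $k\nu$ inputs, where $2^\nu\le2S$. Let $K\ge1$ be an integer and $p=2k$. There is a computable $U_0=(SK)^{O(1)}$ such that, for each integer $U\ge U_0$, one can construct in time $(SKU)^{O(1)}$ a polytope with $f_i(x)=x_i$, of encoding length at most $(SK)^{O(1)}U$, with the following property. For every $\alpha\in[1/K,1]^p$,*

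$$
\Gamma\text{ satisfiable}\ \Rightarrow\ \log\mathrm{OPT}\le\lambda(\alpha),\qquad
\Gamma\text{ unsatisfiable}\ \Rightarrow\ \log\mathrm{OPT}\ge\lambda(\alpha)+U,
$$

*where $\lambda(\alpha)$ is the rational function in (14).*

*Proof.* Divide the variables into $k$ blocks of $\nu$. For one variable $v$ in each block, conjoin the clause $v\vee\neg v$ to $\Gamma$. Put $N=K(p4^\nu+2)$. Each $i\in\{0,\dots,N\}$ encodes an assignment of a block through the binary digits of $i\bmod2^\nu$.

Give a literal of block $j$ the value

$$
\max_i\ \min\{z_j-Ui^2,\ z_{k+j}-U(N-i)^2\},\tag{13}
$$

where $i$ ranges over the indices that make the literal true. Evaluating $\Gamma$ as in Lemma 7 gives a min–max circuit $\Phi$ with $G=O(S+k\nu N)$ gates. This number does not depend on $U$, and we put $U_0=pG$.

Apply (7) with output threshold 0 and the box $[0,UN^2]^p$. At its upper corner all values (13) are nonnegative, as required. The bounds on size and time follow. Define

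$$
\omega_j=\frac{\alpha_j\alpha_{k+j}}{\alpha_j+\alpha_{k+j}}\ge\frac1{2K},\qquad
\lambda(\alpha)=UN^2\sum_{j=1}^k\omega_j+Up4^\nu.\tag{14}
$$

For all real $u$ and $T$,

$$
\alpha_ju^2+\alpha_{k+j}(T-u)^2=\omega_jT^2+(\alpha_j+\alpha_{k+j})\Big(u-\frac{\alpha_{k+j}T}{\alpha_j+\alpha_{k+j}}\Big)^2.\tag{15}
$$

Suppose that $\Gamma$ is satisfiable. For each block, choose an index $i_j\in\{0,\dots,N\}$ that encodes its part of a satisfying assignment and lies within $2^\nu$ of $\alpha_{k+j}N/(\alpha_j+\alpha_{k+j})$. Put $z_j=Ui_j^2$ and $z_{k+j}=U(N-i_j)^2$. All true literals have nonnegative values, so $2^z\in f(X)$. Identity (15) with $T=N$ gives $\alpha^Tz\le\lambda(\alpha)$.

Suppose that $\Gamma$ is unsatisfiable, and let $2^z\in f(X)$. Then $\Phi(z)\ge-G$. The added clauses ensure that each block $j$ has an index $i$ with

$$
z_j\ge Ui^2-G,\qquad z_{k+j}\ge U(N-i)^2-G .
$$

By Lemma 7(b), some block has two such indices $i<i'$. For that block,

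$$
z_j\ge U(i+1)^2-G,\qquad z_{k+j}\ge U(N-i)^2-G .
$$

Apply (15) with $T=N+1$ to that block and with $T=N$ to the others. Since $\omega_j(2N+1)\ge N/K$,

$$
\alpha^Tz\ge UN^2\sum_j\omega_j+UN/K-pG=\lambda(\alpha)+2U-pG\ge\lambda(\alpha)+U .\qquad∎
$$

**Theorem 6.** *Fix $\theta\in(0,1]$ and an integer $K\ge1$. The following are equivalent, where $F$ denotes some computable function and all algorithms are deterministic.*

*(a) FPT = W[P].*

*(b) A product with exponents in $(0,1]$ can be minimized within $1+\varepsilon$, for $\varepsilon\in(0,1]$, in time $F(p)(L/\varepsilon)^{O(1)}$.*

*(c) The product $f_1\cdots f_p$ can be minimized within $2^{L^{1-\theta}}$ in time $F(p)L^{O(1)}$.*

*(d) Given only $X$ and $f$, one can find in time $F(p)L^{O(1)}$ some rational $\alpha\in[1/K,1]^p$ together with a $2^{L^{1-\theta}}$-approximate solution for that $\alpha$.*

*Proof.* The implications (b)⇒(c)⇒(d) are immediate.

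For (d)⇒(a), take an instance of the W[P]-complete problem above. We may assume $k\le S$ and pad the circuit to exactly $k\nu$ inputs, with $\nu=\lceil\log S\rceil$. Apply Theorem 5. Since $L\le S^{O(1)}U$, we can choose $U=S^{O(1)}$ with $U\ge U_0$ and $U>L^{1-\theta}+2p$. Run the algorithm in (d). The bit lengths of its output determine $\sum_i\alpha_i\log x_i$ within $p$. Comparing this estimate with $\lambda(\alpha)+U-p$ decides satisfiability in time $F(2k)^{O(1)}S^{O(1)}$.

For (a)⇒(b), let $T=\lceil2(p+2)/\varepsilon\rceil$ and

$$
V=\{2^e(1+i/T)\mid e,i\in\mathbb Z,\ |e|\le L,\ 0\le i<T\}.
$$

For $v\in V^p$, let $\psi(v)$ be a multiple of $1/T$, computed in polynomial time, that is within $1/T$ of $\sum_i\alpha_i\ln v_i$. Minimize $\psi(v)$ over those $v$ for which some $x\in X$ has $f(x)\le v$, and return such an $x$.

By Lemma 1, the optimal outcome can be rounded up to $V^p$. This increases the natural logarithm of the objective by at most $p/T$. The ratio achieved is therefore at most $\exp((p+2)/T)\le1+\varepsilon$.

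A vector $v$ is described by $O(p\log(L/\varepsilon))$ bits. Feasibility and a bound on $\psi(v)$ can be tested by a circuit of size $(L/\varepsilon)^{O(1)}$, which we pad to size at least $L/\varepsilon$. Bisection and fixing bits reduce the minimization to polynomially many instances of the W[P]-complete problem, each with parameter $O(p)$. ∎

*Remark 3.* The polytope in Theorem 5 does not depend on $\alpha$. Suppose that the exponents are drawn from an efficiently samplable distribution on $[1/K,1]^p$; the experiments in [9] use $K=10^5$. An algorithm with the ratio and running time in (c) that succeeds with probability $2/3$ on every polytope would then give randomized fixed-parameter algorithms for all of W[P].

The same encoding applies to the combinatorial product problems studied in [2, 4, 7].

**Proposition 1.** *Fix $\theta\in(0,1]$. Unless FPT = W[2], a product of $p$ nonnegative linear costs cannot be minimized within $2^{L^{1-\theta}}$ in time $F(p)L^{O(1)}$ over the spanning trees of a multigraph, or over the paths between two given vertices.*

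*Proof.* We reduce from the W[2]-complete problem of hitting a family of nonempty sets with $k$ elements [24]. Let the ground set be $\{0,\dots,2^\nu-1\}$, and put $p=2k$ and $N=p4^\nu+2$.

For $1\le j\le k$ and $0\le i\le N$, an edge of type $(j,i)$ costs $2^{Ui^2}$ in factor $j$, costs $2^{U(N-i)^2}$ in factor $k+j$, and costs 0 in the other factors. Connect $m'$ bundles of parallel edges in series, as follows. For each $j$, one bundle contains all types $(j,i)$. For each set of the family, one bundle contains the types $(j,i)$ with $i\bmod2^\nu$ in that set. A spanning tree, like a path between the two ends, consists of one edge from each bundle.

Let $\lambda$ be given by (14) with all exponents 1. If a hitting set exists, one index per $j$ suffices. Choosing it within $2^\nu$ of $N/2$ gives $\log\mathrm{OPT}\le\lambda+p\log m'$. Otherwise every solution uses at least one index for each $j$ and two different indices for some $j$. Then (15) gives $\log\mathrm{OPT}\ge\lambda+2U$. Since $L$ is at most $U$ times a polynomial in the size of the hitting set instance, a polynomially large $U$ makes the gap exceed $L^{1-\theta}$. ∎

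## 5. Examples

Formula (2) is easy to evaluate for the usual objectives.

**Problem 1.** For a single product, the Newton polytope is one strictly positive point. Hence $\kappa=p-1$, whatever the exponents are.

**Problem 2.** For a sum of $q$ products in disjoint groups of factors, the Newton polytope is a simplex with linearly independent vertices. Every proper face omits a group, so $\kappa=p-q$. A sum of $q$ products of two affine functions therefore has $\kappa=q$, although its outcome space has dimension $2q$. A sum $\sum_iy_i^{\alpha_i}$ has $\kappa=0$.

**Problem 3.** For the elementary symmetric polynomial of degree $k<p$, the Newton polytope is $\{a\in[0,1]^p\mid\sum_ia_i=k\}$. A full face fixes no coordinate at 0 and $j\le k-1$ coordinates at 1. It has rank $p-j$, so $\kappa=k-1$.

**Problem 4.** Let $g(y)=y_1\cdots y_p+\sum_iy_i^q$ with $p\ge2$ and $q>0$. If $q\ne p$, then $(1,\dots,1)$ is a vertex and $\kappa=p-1$. If $q=p$, that point is the barycenter of the simplex spanned by the other exponents, and $\kappa=0$. Thus $\kappa$ is not determined by which factors occur in which terms.

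## 6. Concluding Remarks

For a fixed objective with positive rational exponents, the Newton polytope determines how many orders of magnitude have to be guessed. At fixed accuracy, $O(L^\kappa\log L)$ linear programs suffice. Under SETH, no algorithm lowers the exponent of the running time below $\kappa$. For a single product, removing $p$ from the exponent of $L$ is equivalent to FPT = W[P], even for very coarse ratios.

Two questions remain open. One is to close the additive constant in Theorem 4. The other is to find the analogue of (2) when the exponents may have both signs.
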